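# Reading the Populations from a Single Mean-Field Price Equilibrium on a Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how much one equilibrium price law reveals about the agents who produce it. We use Fujii's binomial model of mean-field price formation with $m$ populations of rational agents who have exponential utilities. Their terminal liabilities depend only on the final stock price and on an unhedgeable Markov regime with $M\ge2$ states. The external order flow, possibly zero, is known in units of the aggregate risk tolerance. Let $N$ be the number of periods and put $\kappa=2(M-1)/M$. If $N\ge\kappa\max(m,3)+10$, then for almost every regime transition matrix and almost every economy, the price law determines each population's share of risk tolerance and its unhedgeable exposure, among all economies with at most $m$ populations. If $3\le N\le\kappa(m-1)+1$, almost every economy shares its price law with a continuum of economies that have different exposures. The critical number of periods is therefore $\kappa m$ up to a bounded additive error.

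**Keywords:** mean-field game, market-clearing, multiple populations, identification, incomplete market, regime switching

## 1 Introduction

In a complete market, agents with exponential utilities can be replaced by a single agent who holds their total liability, as has been known since Wilson [15]. Fukasawa, Sato & Sekine [6] develop such representative agents on lattices. Prices then carry no information on how the liability is distributed. Accordingly, inverse results for a single price process, such as those of He & Leland [7], concern a representative investor. At the other extreme, Constantinides & Duffie [2] show that freely chosen uninsurable income shocks can support a very wide class of price processes.

Positive results on individual characteristics use richer observations. Kübler et al. [8] and Carvajal & Riascos [1] identify preferences or demands in incomplete markets from the equilibrium correspondence, that is, from prices observed while the individual endowments vary. Kübler, Malhotra & Polemarchakis [9] study finite samples of such data. For multi-population mean-field games, Liu, Lo & Zhang [10] recover costs from value functions measured for varying initial distributions. The recent work [12] uses a single equilibrium, but the policy and the population distribution are observed.

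Fujii [5] combines mean-field price formation with a recombining binomial tree. Market-clearing determines the transition probabilities of the stock by an explicit backward induction, also in the presence of several populations and an unhedgeable common factor. The model is proposed as a tool for analyzing market stability. That use requires the populations' liabilities as inputs, and these are private.

In this work, we ask whether the inputs can be read from the output, with only one equilibrium and no observation at the individual level. The recombining tree suggests that they might be: there are of order $N^2$ transition probabilities, while a path-independent liability has of order $N$ values. For terminal liabilities without idiosyncratic shocks, an $M$-state regime and a known normalized order flow, we prove the following.

- **Identification.** For $N\ge\kappa\max(m,3)+10$, the price law generically determines the risk-tolerance shares and the unhedgeable exposures, among all economies with at most $m$ populations (Theorem 3.1). The competing economy is not assumed to be generic or close to the true one.
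- **Sharpness.** For $3\le N\le\kappa(m-1)+1$, identification generically fails (Theorem 3.2).
- **Prediction.** Given one observed law, the shares and exposures suffice to predict the equilibrium under every other order flow, and generically they are also necessary (Proposition 3.3).

To our knowledge, no previous result recovers these quantities from a single equilibrium price law. The local part of the proof lets the regime switch slowly and then uses Draisma's tropical method for secant dimensions [3], with a family of traveling waves on the tree. The global part uses the fact that each node depends only on the terminal nodes that can be reached from it.

Section 2 describes the model and the objects to be identified. Section 3 states the results and discusses their implications and limits. Section 4 concludes. The proofs are collected in Appendix A.

## 2 Multiple populations under regime switching

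### 2.1 The setup and notation

There are $N\ge3$ periods. In each period the money market account grows by the factor $\beta$, and the stock price is multiplied by $\tilde u$ or $\tilde d$, where $0<\tilde d<\beta<\tilde u$. The node $(n,k)$, $0\le k\le n$, stands for $S_n=S_0\tilde u^k\tilde d^{n-k}$. The risk-neutral probability of an up-move is $\alpha:=(\beta-\tilde d)/(\tilde u-\tilde d)$.

**Assumption 2.1.**

(i) The common factor $Y$ is a Markov chain on $\mathcal Y=\{0,\dots,M-1\}$, $M\ge2$, with $Y_0=0$. Its transition matrix $K$ belongs to the set $\mathcal K$ of stochastic matrices with positive entries.

(ii) Given the past, the next moves of $S$ and $Y$ are independent. At node $(n,k)$ in regime $y$, the stock moves up with probability $p_n(k,y)\in(0,1)$.

(iii) Population $i\in\{1,\dots,m\}$ has mass $w_i>0$. Its members are price-takers who maximize $\mathbb E[-\exp(-\gamma_i(X_N-F^i(S_N,Y_N)))]$ over self-financing strategies, where $X$ is their wealth and $\gamma_i>0$.

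(iv) The external net supply of the stock, measured in cash, is $L_n(k,y)$.

We normalize the data by
$$
\mathcal T:=\sum_i\frac{w_i}{\gamma_i},\qquad \tau_i:=\frac{w_i}{\gamma_i\mathcal T},\qquad f^i:=\gamma_iF^i,\qquad \ell_n:=\frac{(\tilde u-\tilde d)\beta^{N-n-1}}{\mathcal T}L_n .
$$
An *economy* is a pair $(\tau,f)$, with $\tau$ in the open simplex and $f^i\in\mathbb R^{(N+1)M}$. We call $\ell$ the *order flow* and treat it as known. In the baseline case $L\equiv0$, this requires no knowledge of $\mathcal T$. "Almost every" refers to Lebesgue measure.

An array $g(k,y)$ is viewed as a sequence of vectors $g(k)\in\mathbb R^M$. Products, exponentials and logarithms of vectors are taken componentwise, and scalars are identified with constant vectors. We write
$$
Ag(k):=\alpha g(k+1)+(1-\alpha)g(k),\qquad \nabla g(k):=g(k+1)-g(k),\qquad \bar g:=\sum_i\tau_ig^i .
$$
The operator $C$ subtracts from a vector the average of its entries, and $v\simeq\tilde v$ means $Cv=C\tilde v$. Finally,
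$$
\Lambda(v):=\log(Ke^v),\qquad \psi(v):=\Lambda(v)-v,\qquad H(\lambda):=\log(1-\alpha+\alpha e^\lambda)-\alpha\lambda .
$$

### 2.2 The mean-field equilibrium

By the backward induction of [5, Theorem 2.1], the value function of population $i$ at date $n$ is $-\exp(-\gamma_i\beta^{N-n}X_n+v^i_n)$. Here $v^i_N=f^i$ and, with $a^i_n:=\Lambda(v^i_n)$ and $p=p_n(k,y)$,
$$
e^{v^i_n(k,y)}=\min_{z\in\mathbb R}\Bigl\{p\,e^{-(1-\alpha)z+a^i_{n+1}(k+1,y)}+(1-p)\,e^{\alpha z+a^i_{n+1}(k,y)}\Bigr\}.
$$
The variable $z$ is the cash position in the stock multiplied by $\gamma_i(\tilde u-\tilde d)\beta^{N-n-1}$. Put
$$
\lambda_n:=\log\frac{(1-\alpha)p_n}{\alpha(1-p_n)} .
$$
The minimizer is $z=\lambda_n+\nabla a^i_{n+1}$. Substituting it and clearing the market, we see that the unique equilibrium is given by
$$
\lambda_n=\ell_n-\nabla\bar a_{n+1},\qquad h_n:=H(\lambda_n),\qquad v^i_n=Aa^i_{n+1}-h_n .\tag{2.1}
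$$

By the *price law* we mean the equilibrium law of $(S,Y)$. Knowing it is the same as knowing $K$, $\lambda_0(0,0)$, and all $\lambda_n(k,y)$ with $1\le n\le N-1$.

### 2.3 Exposures

Populations can exchange claims on $S_N$ without affecting prices, because such claims are replicable. Liabilities therefore cannot be identified in full, and we need the following definition.

**Definition 2.1.** The *exposure* of population $i$ is
$$
\omega^i:=CA\Lambda(f^i).
$$
The *profile* of the economy is the probability measure $\sum_i\tau_i\delta_{\omega^i}$.

In words, we take the certainty equivalent of the liability over the last regime change, hedge the last stock move, and discard the part that depends on the stock price alone. Of the $M(N+1)$ coordinates of $f^i$, the exposure retains $(M-1)N$.

The profile affects prices through $\Psi_n:=\sum_i\tau_i\psi(v^i_n)=\bar a_n-\bar v_n$. Indeed, (2.1) gives
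$$
\nabla\Psi_n=\nabla\bar a_n-A\nabla\bar a_{n+1}+\nabla h_n,\qquad 1\le n\le N-1 .\tag{2.2}
$$
Since $\Lambda$ commutes with the addition of scalars, $\psi(v^i_n)$ is a function of $\omega^i$ and $h_n,\dots,h_{N-1}$ only.

## 3 Identification from a single equilibrium

### 3.1 The main results

Recall that $\kappa=2(M-1)/M\in[1,2)$. Assumption 2.1 is in force throughout.

**Theorem 3.1.** *Let $N\ge\kappa\max(m,3)+10$ and fix any order flow $\ell$. For almost every $K\in\mathcal K$, almost every economy with $m$ populations has the following property. Every economy with at most $m$ populations that has the same price law under $\ell$ has the same profile.*

*Proof.* See Appendices A.1–A.3.

**Theorem 3.2.** *Let $3\le N\le\kappa(m-1)+1$. Fix any order flow $\ell$ and any invertible $K\in\mathcal K$. For almost every economy with $m$ populations, each of its neighborhoods contains a continuum of economies with the same price law and pairwise different profiles.*

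*Proof.* See Appendix A.4.

The next result explains why the profile is the appropriate object to identify.

**Proposition 3.3.** *Let $K\in\mathcal K$ be invertible, and consider two economies with any finite numbers of populations.*

*(i) If they have the same profile, and the same price law under one order flow, then they have the same price law under every order flow.*

*(ii) Suppose that they have the same price law under every order flow in a nonempty open set. If the exposures of the first economy have pairwise different restrictions to $1\le k\le N-2$, then the profiles coincide.*

*Proof.* See Appendix A.5.

### 3.2 Some implications

In the generic situation of Theorem 3.1, an observer who knows the price law and the number of populations can predict the effect of any order flow $\ell$ without having seen a single intervention. Below the threshold, Proposition 3.3 (ii) shows that the ambiguity of Theorem 3.2 generically affects these predictions.

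For example, take two regimes and $N=48$, the tree size used in [5]. Up to 38 populations are generically identified, and 48 or more are not. The same tree generically identifies up to 19 populations for any $M\ge2$.

The information comes from market incompleteness. If $K$ is the identity, then $\Lambda$ is linear and (2.1) closes on the averages, so that only $\bar f$ matters. Theorem 3.1 applies to matrices arbitrarily close to the identity.

### 3.3 Limits of the results

The restriction to almost every economy cannot be removed. Let $\ell\equiv0$, $\tau_i=1/m$ and $f^i(k,y)=\varphi(k+i,y)$, where $\varphi$ has period $m$ in its first argument. By induction, $\bar a_n$ does not depend on $k$. Hence $p\equiv\alpha$ for every $\varphi$ and every $N$.

The theorems assume exact knowledge of the price law and give no rate of estimation from sample paths. They do not cover path-dependent liabilities, dynamic idiosyncratic shocks, recursive utilities or unknown subjective biases.

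## 4 Concluding remarks and future research directions

For the model of Assumption 2.1, one equilibrium price law generically determines the profile once the tree has about $\kappa m$ periods, and the constant $\kappa$ cannot be improved. We do not know the exact additive constant, nor whether Theorem 3.1 holds for every invertible $K\in\mathcal K$. It would also be useful to know which features of the profile can be recovered stably from noisy transition probabilities.

## A Proofs of Main Results

### A.1 Preliminaries

The derivative $P(v):=\Lambda'(v)$ is the stochastic matrix with entries $K_{yy'}e^{v_{y'}}/(Ke^v)_y$. If $K$ is invertible, then $P(v)$ is invertible and $\Lambda$ is injective. The function $\psi$ is invariant under the addition of scalars.

**Lemma A.1.** *Let $K\in\mathcal K$ be invertible.*

*(i) If the range of $\psi'(v)$ is contained in that of $\psi'(\tilde v)$, then $v\simeq\tilde v$.*

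*(ii) If $v^1\not\simeq v^2$ and $\psi''(v^1)[\,\cdot\,,\zeta^1]=\psi''(v^2)[\,\cdot\,,\zeta^2]$, then $\zeta^1\simeq\zeta^2\simeq0$.*

*(iii) Let $\nu$ be a finitely supported signed measure of total mass zero on the centered vectors. If the component $y=0$ of $\int\psi(v+z)\,\nu(dv)$ is constant for $z$ in a nonempty open set, then $\nu=0$.*

*Proof.* (i) We have $\psi'=P-I$. The invariant distribution $\rho$ of $P(\tilde v)$ annihilates both ranges, so it is also invariant for $P(v)$. We now use the uniqueness of matrix scaling (cf. Sinkhorn [11]). The positive matrices $Q_{yy'}=\rho_yP(v)_{yy'}$ and $\tilde Q_{yy'}=\rho_yP(\tilde v)_{yy'}$ have the same row and column sums. Moreover, $\log(Q/\tilde Q)$ is a function of $y$ plus a function of $y'$. Hence $\sum(Q-\tilde Q)\log(Q/\tilde Q)=0$. This gives $Q=\tilde Q$, and so $v\simeq\tilde v$.

(ii) Write $P^j=P(v^j)$, $s=e^{v^1-v^2}$ and $r=1/(P^2s)$, so that $P^1_{yy'}=r_yP^2_{yy'}s_{y'}$. The vector $s$ is not constant. Since $P^2$ is invertible and stochastic, neither is $r$. The $y$-th component of $\psi''(v)$ is the covariance form of the $y$-th row of $P(v)$. The hypothesis therefore reads
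$$
r_y\,s\,\bigl(\zeta^1-(P^1\zeta^1)_y\bigr)=\zeta^2-(P^2\zeta^2)_y\qquad\text{for all }y .
$$
Subtract two of these equations with different values of $r_y$. After adding a scalar to $\zeta^1$, we obtain $\zeta^1=c/s$ for some $c\in\mathbb R$. Then $P^1\zeta^1=cr$, and the equations give $\zeta^2\simeq-cr_y^2s$ for every $y$. This forces $c=0$.

(iii) With $t_y=e^{z_y-z_0}$, the function in question is
$$
\int\log\Bigl(K_{00}+\sum_{y\ne0}K_{0y}t_ye^{v_y-v_0}\Bigr)\nu(dv).
$$
It is analytic near $[0,\infty)^{M-1}$ and hence constant there. Its Taylor coefficients of positive order at $t=0$ are nonzero multiples of the moments of $(e^{v_y-v_0})_{y\neq0}$. Thus $\nu$ annihilates every polynomial in these variables, and $\nu=0$. ∎

**Reduced economies.** Put $T:=N-1$. We restart (2.1) at date $T$, taking $(v^i_T)_i$ as the terminal data. We call $(v^i_T(k))_i\in\mathbb R^{Mm}$ *column $k$*.

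A *transfer* adds scalars $c^i(k)$ with $\bar c(k)=0$ to the $v^i_T(k)$. It adds the scalars $A^{T-n}c^i$ to $v^i_n$ and $a^i_n$, and it leaves all averages and all $\lambda_n$ unchanged. Let $E$ be the space of arrays $x(k,y)$, $0\le k\le T$, with $Cx=x$. After a unique transfer we have
$$
v^i_T=x^i+t,\qquad x^i\in E,\quad t(k)\text{ scalar}.
$$
We call $\theta=(\tau,x,t)$ a *reduced economy* and define
$$
\mathcal O(\theta):=(t,\nabla\bar v_T,\lambda_1,\dots,\lambda_{T-1}).
$$
By (2.1), $\mathcal O(\theta)$ determines $h_n$ for $1\le n<T$, and it determines $\nabla\bar a_n$, $\nabla\bar v_n$ and $\nabla\Psi_n$ for $2\le n\le T$. We say that $\theta$ is *regular* if $d\mathcal O(\theta)$ is injective.

Apart from $\tau$, the values at node $(n,k)$ depend only on the columns $k,\dots,l$, where $l=k+T-n$. We also denote this node by $[k,l]$. The subtree rooted there, with the restricted order flow, is a reduced economy of depth $l-k$. Its observations are part of $\mathcal O(\theta)$.

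Since $H'(\lambda)=p-\alpha$, variations $b^i$ of $a^i_{n+1}(k)$ and $\xi^i$ of $a^i_{n+1}(k+1)$ produce
$$
\dot v^i_n(k)=(1-\alpha)b^i+\alpha\xi^i+(p-\alpha)(\bar\xi-\bar b),\qquad p=p_n(k).\tag{A.1}
$$
As a function of $b$, this multiplies the mean by $1-p$ and the deviations from the mean by $1-\alpha$. As a function of $\xi$, the factors are $p$ and $\alpha$. For invertible $K$ we conclude:

> **(F)** When everything else is fixed, $(v^i[k,l])_i$ and $(a^i[k,l])_i$ are local diffeomorphisms as functions of column $k$, and also as functions of column $l$. These maps send transfers to transfers.

Finally, (2.1) is symmetric under $k\mapsto n-k$, $\alpha\mapsto1-\alpha$, $(\lambda,\ell)\mapsto(-\lambda,-\ell)$.

### A.2 Local identification

In this subsection $q:=\max(m,3)$, and the depth $T$ is any integer with $T\ge\kappa q+6$. We extend each $\eta\in E$ to the tree by $\eta[k,l]:=A^{l-k}\eta(k)$. Put $k_y:=1$ for $y<M-1$ and $k_{M-1}:=2$. A *site* is a triple $(n,k,y)$ with $2\le n\le T$, $0\le k\le n$ and $k\ne k_y$.

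**Lemma A.2.** *There exist $u^1,\dots,u^m\in E$ such that the linear map*
$$
(c_i,\eta^i)_i\longmapsto W:=\sum_ie^{u^i}(c_i+\eta^i)
$$
*from $(\mathbb R\times E)^m$ to functions on the sites is injective. Here $u^i$ is extended before it is exponentiated.*

*Proof.* **Step 1: waves.** Let $z=\frac{1-\alpha}{\alpha}e^{2\pi\mathrm i/q}$. The operator $A$ multiplies the sequence $z^k$ by $2(1-\alpha)\cos(\pi/q)e^{\pi\mathrm i/q}$. For $R>0$, put
$$
\sigma_{i,y}:=2i+\frac{2qy}{M}+\sqrt2,\qquad u^i(k,y):=R\operatorname{Re}\bigl(z^ke^{-\pi\mathrm i\sigma_{i,y}/q}\bigr).
$$
The sum over $y$ vanishes, so $u^i\in E$. Its extension in regime $y$ is
$$
u^i[k,l]=R\,r_{k,l}\cos\bigl(\pi(k+l-\sigma_{i,y})/q\bigr),
$$
where $r_{k,l}>0$ does not depend on $i$.

Let $\Sigma_{i,y}:=\lfloor\sigma_{i,y}\rfloor+2q\mathbb Z$. Following the terminology of [3], we say that $i$ *wins* a site if $k+l\in\{s,s+1\}$ for some $s\in\Sigma_{i,y}$. At such a site, the distance modulo $2q$ from $k+l$ to $\sigma_{i,y}$ is less than one, while the distance to every other $\sigma_{j,y}$ exceeds one. Hence $e^{-u^i}W\to c_i+\eta^i$ there as $R\to\infty$.

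Injectivity is an open condition. It therefore suffices to fix $i$, to assume that $c+\eta$ vanishes at all sites won by $i$, and to deduce that $c=0$ and $\eta=0$. We drop the index $i$.

Elements of different classes $\Sigma_y$ are at least $\lfloor2q/M\rfloor$ apart, and $2q-\lfloor2q/M\rfloor=\lceil\kappa q\rceil$. Consequently:

> $(*)$ A set of at least $\kappa q$ consecutive integers meets $\Sigma_y$ for all but at most one $y$.

**Step 2: the columns $j\ge3$.** For $s\in\Sigma_y$, consider the nodes $[k,l]$ with $3\le k\le l\le T$ and $k+l\in\{s,s+1\}$. In regime $y$ they are all winning sites. If $k<l$, one of the children $[k+1,l]$ and $[k,l-1]$ belongs to the same family. The value $\eta[k,l]$ is an average of $\eta(k),\dots,\eta(l)$ with positive weights. Induction on $l-k$ thus shows that $c+\eta(j,y)=0$ whenever $j$ lies in one of these intervals.

Let $3\le j\le T$ and $I_j:=\{j+2,\dots,j+T\}$. If $s\in I_j$, the interval with endpoints $j$ and $\max(s-j,3)$ belongs to the family. Hence
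$$
c+\eta(j,y)=0\qquad\text{whenever }I_j\text{ meets }\Sigma_y .
$$

Some $I_j$ meets every class. Otherwise, $(*)$ applied to $I_j\cap I_{j+1}$ would show that all the $I_j$ miss the same class. This is impossible because their union contains $2T-4\ge2q$ consecutive integers. Summing over $y$ for this $j$ gives $c=0$.

By $(*)$, each centered vector $\eta(j)$ with $j\ge3$ now has at least $M-1$ zero entries, so it vanishes.

**Step 3: the columns $0,1,2$.** By $(*)$, for at least $M-1$ regimes $y$ there is an $s\in\Sigma_y$ with $4\le s\le T-3$. Fix such a regime. For $k\in\{0,1,2\}\setminus\{k_y\}$, both $[k,s-k]$ and $[k,s+1-k]$ are winning sites. If $\eta(\cdot,y)$ vanishes beyond column $k+1$, then in regime $y$
$$
\eta[k,l]=(1-\alpha)^{l-k}\Bigl(\eta(k,y)+(l-k)\frac{\alpha}{1-\alpha}\eta(k+1,y)\Bigr).
$$
The two sites then force $\eta(k,y)=\eta(k+1,y)=0$.

If $k_y=2$, apply this with $k=1$ and then with $k=0$. If $k_y=1$, apply it with $k=2$ and then with $k=0$. Thus $\eta$ vanishes in at least $M-1$ regimes, and hence in all of them. ∎

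**Lemma A.3.** *Fix $\ell$. For almost every $K\in\mathcal K$, the non-regular reduced economies form a closed null set.*

*Proof.* The map $\mathcal O$ is analytic in $(K,\theta)$ on a connected domain. By Fubini's theorem, it suffices to find one regular pair.

For given $h$ and $x\in E$, solve $v_T=x$, $v_n=A\Lambda(v_{n+1})-h_n$, and put $J(x):=(\nabla\psi(v_n))_{2\le n\le T}$. A vector in the kernel of $d\mathcal O$ satisfies $\dot t=0$, $\dot h=0$ and $\nabla\dot\Psi_n=0$. Therefore
$$
\sum_i\bigl(\dot\tau_iJ(x^i)+\tau_iJ'(x^i)\dot x^i\bigr)=0,\tag{A.2}
$$
where $h$ takes its equilibrium value. We show that the left-hand side can be made injective on $(\mathbb R\times E)^m$.

Let $K_\epsilon$ move from $y$ to $y+1$ modulo $M$ with probability $\epsilon$, and stay at $y$ otherwise. Put $(Dv)_y:=v_{y+1}-v_y$. This defines an automorphism of $E$, and for $K_\epsilon$ we have $\psi(v)=\log(1-\epsilon+\epsilon e^{Dv})$.

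The recursion is smooth in $\epsilon$ near zero. At $\epsilon=0$ it gives $v^i_n=\bar v_n+A^{T-n}(x^i-\bar x)$. After division by $\epsilon$, the linear map in (A.2) therefore converges to $\nabla(gW)$, where $W$ is as in Lemma A.2 and
$$
g=e^{D\bar v_n},\qquad u^i=D(x^i-\bar x),\qquad c_i=\dot\tau_i,\qquad \eta^i=\tau_iD\dot x^i .
$$

Fix any $\tau$. Take the $u^i$ from Lemma A.2 and subtract $\bar u$ from each of them. This only multiplies the coordinates of $W$ by positive numbers, and it specifies the differences $x^i-\bar x$. The equation $\nabla(gW)=0$ is equivalent to
$$
W(n,k,y)-\frac{g(n,k_y,y)}{g(n,k,y)}\,W(n,k_y,y)=0\qquad\text{at every site}.\tag{A.3}
$$
It remains to choose $\bar v_T$ so that all these ratios are small.

Let $\chi(1,y)=-y$, $\chi(2,y)=y$, and $\chi(k,y)=0$ for all other $k$. Take $\bar v_T(k,y)=R'(Mk+\chi(k,y))$, so that $\nabla\bar v_T\ge R'$. At $\epsilon=0$, (2.1) reads
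$$
\bar v_n(k)=\bar v_{n+1}(k)+\alpha\ell_n(k)-\log\bigl(1-\alpha+\alpha e^{\ell_n(k)-\nabla\bar v_{n+1}(k)}\bigr).
$$
Backward induction gives $\bar v_n(k)=\bar v_T(k)+O(1)$ as $R'\to\infty$. Hence $\log g=R'D\chi+O(1)$. For each $y$, the function $D\chi(\cdot,y)$ has its unique minimum at $k_y$. The ratios in (A.3) thus tend to zero.

Fix $R'$ so large that (A.3) has only the zero solution. Then the map in (A.2) is injective for small $\epsilon>0$. It remains injective after a small perturbation of $K_\epsilon$ into $\mathcal K$. ∎

### A.3 Proof of Theorem 3.1

The hypothesis gives $T-3\ge\kappa q+6$. Fix an invertible $K$ for which the conclusion of Lemma A.3 holds on the full tree and on the four subtrees
$$
[1,T],\qquad[0,T-3],\qquad[0,T-1],\qquad[3,T].\tag{A.4}
$$
Almost every $K$ qualifies. We first prove that, for almost every $\theta$, the equality $\mathcal O(\tilde\theta)=\mathcal O(\theta)$ forces $\tilde\theta$ to be a relabeling of $\theta$.

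**Step 1: a smooth competitor.** Suppose that this fails. The map $\mathcal O$ is definable in the real exponential field, which is o-minimal by Wilkie [14]. We use three standard facts about such structures [13, Chapters 3, 6 and 7]:

- a definable set that is not null has an interior point;
- a definable family of nonempty sets has a definable selection;
- a definable map on an open set is $C^1$ on a dense open subset.

We obtain a $C^1$ map $\theta\mapsto\tilde\theta$ on a nonempty open set $U$ such that $\mathcal O(\tilde\theta)=\mathcal O(\theta)$ and $\tilde\theta$ is never a relabeling of $\theta$.

Shrink $U$ so that every $\theta\in U$ is regular. By the chain rule, $\theta\mapsto\tilde\theta$ is then a local diffeomorphism. We can therefore shrink $U$ again so that $\tilde\theta$ is regular on each subtree in (A.4). Using (F), we also arrange that each of the families $(\tau_i)_i$, $(Cv^i_2(0))_i$ and $(Cv^i_2(2))_i$ has pairwise different members.

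From now on we let the columns vary freely in $\mathbb R^{Mm}$, with $\tilde\theta$ unchanged by transfers. Tildes denote the competitor's quantities, and its averages use the weights $\tilde\tau$. Differentiating the equality of the observations on a subtree gives:

> **(L)** For each subtree $[k,l]$ in (A.4), the weights $\tilde\tau$ and the competitor's columns $k,\dots,l$ are locally independent of the original columns outside $[k,l]$.

Since $\nabla\Psi_n=\nabla\tilde\Psi_n$, we have $\Psi_n(0)-\tilde\Psi_n(0)=\Psi_n(1)-\tilde\Psi_n(1)$. By (L) for $[1,T]$, it follows that
$$
\Psi_n(0)-\tilde\Psi_n(0)\ \text{ is locally independent of column }0,\qquad 2\le n\le T.\tag{A.5}
$$

**Step 2: common shifts.** Consider the node $(2,0)=[0,T-2]$. In Steps 2 and 3, the symbols $v^i,\tilde v^i,p,h$ refer to this node. We vary only the columns $0$ and $T-2$. By (F), we may replace these two columns by the coordinates
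$$
B=(a^i_3(0))_i,\qquad Z=(a^i_3(1))_i .
$$
By (L), $\tilde\tau$ is constant, $\tilde B$ depends only on $B$, and $\tilde Z$ depends only on $Z$. The two economies share $\lambda_2(0)$, so
$$
\sum_i\tilde\tau_i\tilde B^i-\bar B=\sum_i\tilde\tau_i\tilde Z^i-\bar Z.\tag{A.6}
$$
Both sides are therefore constant. Moreover,
$$
v^i=(1-\alpha)B^i+\alpha Z^i-h,\qquad \tilde v^i=(1-\alpha)\tilde B^i+\alpha\tilde Z^i-h,\qquad h=H(\ell_2(0)+\bar B-\bar Z).
$$

We claim that adding the same small vector to every $B^i$ leaves all differences $C(\tilde B^i-\tilde B^j)$ unchanged. There is nothing to prove for $m=1$, so let $m\ge2$.

The linear map $b\mapsto(C\partial_b\tilde v^i)_i$, defined on directions of $B$, has a kernel of dimension at least $m$. The transfers form a space of dimension $m-1$. Choose a direction $b$ in the kernel that is not a transfer.

Let $\xi$ be a direction of $Z$ with $\bar\xi=0$. Then $\partial_\xi h=0$, and
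$$
\partial_\xi\bigl(\Psi_2(0)-\tilde\Psi_2(0)\bigr)=\alpha\sum_i\tau_i\psi'(v^i)\xi^i-\alpha\sum_i\tilde\tau_i\psi'(\tilde v^i)\,\partial_\xi\tilde Z^i .
$$
By (A.5), this expression does not depend on $B$. Differentiate it in the direction $b$. The second sum contributes nothing, because $\partial_b\tilde v^i\simeq0$ and $\tilde Z$ does not depend on $B$. Hence
$$
\sum_i\tau_i\,\psi''(v^i)[\xi^i,\partial_bv^i]=0\qquad\text{whenever }\bar\xi=0 .
$$
Thus $\psi''(v^i)[\,\cdot\,,\partial_bv^i]$ does not depend on $i$. Lemma A.1 (ii) gives $\partial_bv^i\simeq0$ for every $i$.

By (A.1), this means that $b^i\simeq\bar b$ and that $(1-p)\bar b$ is a scalar. The scalar is nonzero because $b$ is not a transfer. Up to a transfer and a nonzero factor, $b$ is therefore the common direction $b^i=1/(1-p)$. By the choice of $b$, the derivative of $C(\tilde B^i-\tilde B^j)$ in this direction vanishes.

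Now keep $B$ fixed and vary $Z$. The differential of $\tilde B$ does not change, whereas $1/(1-p)$ fills an open subset of $\mathbb R^M$. The derivative thus vanishes in every common direction. This holds at every $B$, and the claim follows.

**Step 3: matching at one node.** Add a small vector $\zeta$ to every $B^i$. By the claim and (A.6), every $\tilde B^i$ also moves by $\zeta$, up to a scalar. Up to scalars, all the $v^i$ and $\tilde v^i$ then move by one and the same vector $z(\zeta)$. By (A.1), $z'(0)=\operatorname{diag}(1-p)$, so $z(\zeta)$ fills an open set. From (A.5) and Lemma A.1 (iii) we get
$$
\sum_i\tau_i\delta_{Cv^i}=\sum_i\tilde\tau_i\delta_{C\tilde v^i}.
$$
This holds at every point of $U$, and the left-hand side has $m$ different atoms. After shrinking $U$ and relabeling the competitor, we have $\tilde\tau=\tau$ and $\tilde v^i_2(0)\simeq v^i_2(0)$ throughout $U$.

**Step 4: propagation to date $T$.** We show by induction on $n$ that, throughout $U$,
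$$
\tilde v^i_n(k)\simeq v^i_n(k)\qquad\text{for all }i\text{ and }0\le k\le n-2 .\tag{A.7}
$$
The case $n=2$ is Step 3. Suppose that (A.7) holds for some $n<T$, and put $d^i(k):=C(\tilde a^i_{n+1}(k)-a^i_{n+1}(k))$. Since $h_n$ is shared,
$$
(1-\alpha)d^i(k)+\alpha d^i(k+1)=0,\qquad 0\le k\le n-2 .\tag{A.8}
$$
By (L), $d^i(1)$ does not depend on column $0$. By (A.8), neither does $d^i(0)$.

Fix $i$ and $\eta\in\mathbb R^M$. By (F), we can vary column $0$ so that $v^i_{n+1}(0)$ has velocity $\eta$, while $v^j_{n+1}(0)$ stays fixed for $j\ne i$. For these $j$, the constancy of $d^j(0)$ shows that $\tilde a^j_{n+1}(0)$ has a scalar velocity. The same is then true of $\tilde v^j_{n+1}(0)$. Differentiating (A.5) leaves
$$
\psi'(v^i_{n+1}(0))\,\eta=\psi'(\tilde v^i_{n+1}(0))\,\tilde\eta
$$
for some vector $\tilde\eta$. Since $\eta$ is arbitrary, Lemma A.1 (i) gives $\tilde v^i_{n+1}(0)\simeq v^i_{n+1}(0)$.

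Thus $d^i(0)=0$, and (A.8) gives $d^i(k)=0$ for all $k\le n-1$. As $\Lambda$ is injective and commutes with the addition of scalars, (A.7) holds for $n+1$.

At $n=T$ we obtain $\tilde x^i(k)=x^i(k)$ for $k\le T-2$. The mirror argument starts from the node $(2,2)$ and uses the last two subtrees in (A.4). It gives the same equality for $k\ge2$. The two labelings agree because the $\tau_i$ are different. Since $t$ is observed, $\tilde\theta=\theta$. This contradicts Step 1.

**Step 5: the original economy.** The map $(\tau,f)\mapsto\theta$ is a submersion. Indeed, for fixed $\tau$, $(v^i_T(k))_i$ depends only on $(f^i(k))_i$ and $(f^i(k+1))_i$, and by (A.1) its derivative in the former is invertible. Hence almost every economy gives a $\theta$ for which the statement just proved holds.

Consider a competitor with the same price law. By splitting a population into identical copies, we may assume that it has exactly $m$ populations. The two economies share $h_T$ and
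$$
\nabla\bar v_T=A(\ell_T-\lambda_T)-\nabla h_T .
$$
Their arrays $t$ therefore differ by a constant. We remove it by adding a constant to all the $\tilde f^i$, which changes neither the price law nor the profile. Then $\mathcal O(\tilde\theta)=\mathcal O(\theta)$, so $\tilde\theta$ is a relabeling of $\theta$. Since $\omega^i=x^i+Ch_T$, the profiles coincide. ∎

### A.4 Proof of Theorem 3.2

The map $(\tau,f)\mapsto(\tau,\bar a_N,\omega^1,\dots,\omega^{m-1})$ is a submersion, because $\Lambda$ is a local diffeomorphism and $CA$ maps onto $E$. Fix $\tau$ and $\bar a_N$. This fixes $\lambda_{N-1}$ and $\bar\omega=CA\bar a_N$, so $\omega^m$ is determined by the other exposures.

By (2.2), the remaining transition probabilities are analytic functions of $(\omega^1,\dots,\omega^{m-1})$. Their number is
$$
\frac{MN(N-1)}2-(M-1).
$$
By the hypothesis on $N$, the number of variables is
$$
(m-1)(M-1)N\ \ge\ \frac{MN(N-1)}2 .
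$$

Outside a null set of economies, the derivative with respect to these variables has locally constant rank. By the constant rank theorem, the level set through such an economy contains a nonconstant curve. A submersion is an open map, so the nearby points of this curve are realized by nearby economies. Only finitely many tuples of exposures give any one profile, and the conclusion follows. ∎

### A.5 Proof of Proposition 3.3

(i) The two economies share $\nabla\bar a_N=\ell_{N-1}-\lambda_{N-1}$, and this quantity does not depend on the order flow. The function $\Psi_n$ is determined by the profile and $h_n,\dots,h_{N-1}$. Under any order flow, (2.1) and (2.2) thus give the same $\nabla\bar a_n$ and $\lambda_{n-1}$ by backward induction.

(ii) For the first economy, the map $\ell\mapsto\lambda$ is a homeomorphism, whose inverse is read from (2.1). Since $H'\ne0$ away from zero, $(h_1,\dots,h_T)$ covers a nonempty open set as $\ell$ varies. By (2.2), the two profiles give the same value of $\nabla\Psi_1(0,0)$ on this set. By analyticity, they do so for all real arrays $h$.

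Vary $h_1(0)$ alone. Lemma A.1 (iii) shows that $V:=CAa_2(0)$, regarded as a function of $\omega$, has the same distribution under both profiles. This holds for every choice of $h_2,\dots,h_T$.

Choose $h_n=0$ for $2\le n<T$ and $h_T(k,0)=0$. For $y\ne0$, choose $e^{-h_T(k,y)}=\epsilon b_{k,y}$ with arbitrary $b_{k,y}>0$. Put
$$
G_{k,y}:=e^{\omega(k,y)-\omega(k,0)},\qquad \varphi_y:=K^{T-1}(\cdot,y)/K^{T-1}(\cdot,0).
$$
Expanding the recursion at $\epsilon=0$ gives
$$
V=C\log K^{T-1}(\cdot,0)+\epsilon\sum_{k=0}^{T-1}\sum_{y\ne0}\binom{T-1}{k}\alpha^k(1-\alpha)^{T-1-k}\,b_{k,y}G_{k,y}\,C\varphi_y+O(\epsilon^2).
$$

The vectors $C\varphi_y$, $y\ne0$, are linearly independent because $K$ is invertible and $\varphi_0=1$. Apply a linear functional that equals one on each of them. Then subtract the constant term, divide by $\epsilon$, and let $\epsilon\to0$. Every combination of the $G_{k,y}$, $k\le T-1$, with positive coefficients thus has the same distribution under both profiles.

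Some such combination is injective on the union of the two finite supports of $(G_{k,y})_{k\le T-1,\,y\ne0}$. Hence $(\omega(k))_{k\le T-1}$ has the same distribution under both profiles. By symmetry, so does $(\omega(k))_{k\ge1}$.

The overlap $1\le k\le T-1$ distinguishes the atoms of the first profile. These two marginal distributions therefore admit only one joint distribution, and the profiles coincide. ∎
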